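\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\X}{\mathsf{X}}
\newcommand{\val}[2]{[\![#1]\!]_{#2}}
\newcommand{\tw}[2]{\langle #1\rangle_{#2}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\res}{\mathrm{res}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{A Square-Root Law for Case Splitting in Gradual Classical Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arisaka's gradual classical logic has a connective that attaches an attribute to an object. It comes with an exponential-time procedure that splits on truth values, one object level after another. We determine how far procedures of this kind can be improved. Let a formula have size $n$, $k$ atoms and $m<n/2$ attributes, each counted once per level. Its validity is decidable in time $2^{\sqrt{2km}+k}n^{O(1)}$, which is subexponential for fixed $k$. For case splitting we prove, unconditionally, that the exponent is optimal up to an additive $O(k+\log m)$. This holds even if the order of splits is adaptive, all outcomes are cached, and classical reasoning and seven of the logic's nine reduction rules are free. For fixed $k$ the bounds match, up to polynomial factors, for every distribution of attributes over levels. For unrestricted algorithms and fixed $k$, the constant $\sqrt2$ can be lowered if and only if exhaustive search can be beaten exponentially on classical formulas.
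\end{abstract}

\section{Introduction}
{\it A short scene} A hat carries a ribbon. The ribbon carries a pin, the pin a stone, and the stone an engraving. A customer who knows a single adjective, `yellow', places a long order in which the colour wanted for each part depends on the colours of the others. The shop owner wonders whether every hat would do. {\it End}

The customer's small vocabulary does not settle the matter, since the one adjective says something new at each depth. But he pays for depth. To relate the stone to the hat, he has to speak of the stone of the pin of the ribbon. We show that this expense governs the difficulty of the owner's question.

\subsection{On the cost of deciding gradual classical logic}
Gradual classical logic \cite{Ari14,Ari15} writes $F\gtrdot G$ for an object $F$ with an attribute $G$. The attribute is judged one \emph{object level} deeper than the object. Nine reduction rules give formulas their values. The procedure $\oint$ of \cite[Section IV]{Ari14} reduces its input and then tries all interpretations of level $0$, of level $1$, and so on. The bound stated for it is EXPTIME.

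The logic can be read as the next-time fragment of linear temporal logic (Lemma \ref{levels}). What is known about that fragment gives time $2^{O(n)}$ for formulas of size $n$, and coNP-completeness already with one atom \cite{DS}. Neither fact identifies the right exponent.

\subsection{A square-root law}
Let a formula have $k$ atoms and $w_i$ distinct attributes at level $i$. Put $m=\sum_{i\ge1}w_i$. The quantity that matters is the \emph{load}
\[
\lambda=\max_{i\ge1}\ \min_{j\ge0}\ (w_{i+j}+kj)\ \le\ \sqrt{2km}.
\]
We decide validity in time $2^{\lambda+k}n^{O(1)}$ (Theorem \ref{upper}).

Our main result is a matching lower bound for case splitting, in the generous sense of Definition \ref{splitting}. Within \emph{every} prescribed sequence $(w_i)$ of load $\lambda\ge1$ there is a valid formula of polynomial size that needs $2^\lambda/(12\lambda^2)$ steps (Theorem \ref{main}). Hence the worst-case cost of case splitting is
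\[
2^{\sqrt{2km}\,\pm\,O(k+\log m)}.
\]
In terms of size it is $2^{\Theta(\sqrt{kn})}$, once $n/k$ exceeds a constant, even on fully reduced formulas (Theorem \ref{size}). We also count the inequivalent formulas that arise in the particular order followed by $\oint$ (Theorem \ref{forward}). None of these results uses a complexity hypothesis.

We prove no unconditional lower bound for unrestricted algorithms. For them we show that, for fixed $k$, lowering the constant $\sqrt2$ is equivalent to deciding classical formulas on $N$ variables in time $2^{(1-\delta)N}n^{O(1)}$ for some $\delta>0$ (Theorem \ref{equiv}).

\subsection{Structure of this work}
\begin{itemize}
\item Examples behind the law (Section II).
\item Values, shapes and case splitting (Section III).
\item A decision procedure (Section IV).
\item Lower bounds (Section V).
\item Unrestricted algorithms (Section VI).
\item Comparison with temporal logic, branching programs and satisfiability algorithms (Section VII).
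\end{itemize}

\section{Object Levels: Logical Particulars}
We abbreviate $\top\gtrdot G$ by $\X G$. For an atom $a$, we call $\X^ja$ a \emph{wire}. It reports the value that $a$ has $j$ levels deeper.

\subsection{Depth and width}
Compare two formulas over one atom.
\begin{enumerate}
\item $(a\vee a^c)\gtrdot\dots\gtrdot(a\vee a^c)$, with $d+1$ factors. The reductions turn it into $2^{d+1}$ chains, so $\oint$ takes exponential time. Yet each of the levels $1,\dots,d$ has one attribute, and only one truth value passes between adjacent levels.
\item A Boolean combination of $\X a,\X^2a,\dots,\X^da$. This is an arbitrary classical formula on $d$ variables. It has $d$ attributes at level $1$, $d-1$ at level $2$, and about $d^2/2$ altogether.
\end{enumerate}
The triangle in 2) cannot be avoided. A level supplies at most $k$ new truth values. If $\lambda$ independent values are to meet, then $\lambda-kj$ of them must already be under way $j$ levels deeper.

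\subsection{A repair to the original procedure}
The sub-procedure \texttt{REWRITE} of \cite{Ari14} deletes constituents that have been evaluated, whether they are true or false. On the valid formula $\top\vee(\top\gtrdot a)$ it deletes the first disjunct, and $\oint$ answers `no'. The repair is to substitute truth values instead of deleting. We understand $\oint$ to be so repaired. On reduced inputs it is then a case-splitting procedure in the sense defined below.

\section{Mathematical Mappings: Values, Shapes and Splitting}
We use the following conventions.
\begin{itemize}
\item $s$ ranges over atoms $a$, their complements $a^c$, and $\top,\bot$, with $\top^c=\bot$ and $\bot^c=\top$.
\item Formulas are given by $F::=s\mid F\wedge F\mid F\vee F\mid\neg F\mid F\gtrdot F$, and $\gtrdot$ associates to the right.
\item The size $n$ counts the nodes of the syntax tree. The atoms are among $a_1,\dots,a_k$, where $k\ge1$.
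\item $F\oplus G$ abbreviates $(F\wedge\neg G)\vee(\neg F\wedge G)$.
\item Logarithms are binary.
\end{itemize}

\subsection{Values}
We recall the semantics of \cite{Ari14}. Its synchronization condition makes the interpretation of an atom depend only on the level. So a \emph{frame} is an assignment of truth values to the \emph{variables} $(a,i)$, where $a$ is an atom and $i\ge0$.

A \emph{unit chain} $s_0\gtrdot\dots\gtrdot s_j$ is true when each $s_i$ is true at level $i$. A \emph{unit chain expansion} is built from unit chains and single symbols $s$ by $\wedge$ and $\vee$. Every formula reduces to such an expansion \cite[Lemma 3]{Ari14}, from which it takes its value. The rules are these.
\begin{itemize}
\item $\neg$ reductions 1--3: $\neg s\mapsto s^c$ and the two De Morgan laws.
\item $\neg$ reduction 4: $\neg(s\gtrdot G)\mapsto s^c\vee(s\gtrdot\neg G)$.
\item $\gtrdot$ reduction 1: $(F\gtrdot G)\gtrdot H\mapsto(F\gtrdot H)\wedge((F\gtrdot G)\vee(F\gtrdot G\gtrdot H))$.
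\item $\gtrdot$ reductions 2 and 3: distribution over $\wedge$ and $\vee$ in the left argument.
\item $\gtrdot$ reductions 4 and 5: the same in the right argument.
\end{itemize}

\begin{lemma}[Values by levels]\label{levels}
Given a frame, let $\val{s}{i}$ be the value of $s$ at level $i$. Treat $\wedge,\vee,\neg$ classically, and put
\[
\val{F\gtrdot G}{i}=\val{F}{i}\wedge\val{G}{i+1}.
\]
Then the value of $F$ in the sense of \cite{Ari14} is $\val{F}{0}$.
\end{lemma}
\begin{IEEEproof}
The two agree on unit chain expansions, so it suffices that every rule preserves $\val{\cdot}{i}$ for all $i$. For $\neg$ reduction 4 this is $\neg(x\wedge y)=\neg x\vee(x\wedge\neg y)$. In $\gtrdot$ reduction 1, the disjunct $F\gtrdot G\gtrdot H$ implies $F\gtrdot G$, so both sides have the value $\val{F}{i}\wedge\val{G}{i+1}\wedge\val{H}{i+1}$. The other rules are Boolean laws.
\end{IEEEproof}

We write $F\equiv G$ if $F$ and $G$ have the same value in every frame. By shifting frames, they then agree at every level.

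\subsection{Shapes}
\begin{definition}[Attributes/Shape/Load]
The \emph{level} of an occurrence in $F$ is the number of occurrences of $\gtrdot$ in whose right argument it lies. The \emph{variables of} $F$ are the $(a,i)$ such that $a$ or $a^c$ occurs at level $i$.

For $i\ge1$, let $A_i$ be the set of formulas that occur at level $i$ as the right argument of a $\gtrdot$. These are the \emph{attributes} at level $i$. Put $A_0=\{F\}$ and $m=\sum_{i\ge1}|A_i|$.

A \emph{shape} of depth $d$ is a sequence $w=(w_1,w_2,\dots)$ of integers, positive up to index $d$ and zero afterwards. The shape of $F$ is $(|A_1|,|A_2|,\dots)$. We say that $F$ \emph{fits} $w$ if $|A_i|\le w_i$ for all $i\ge1$. The \emph{load} of $w$, for $k$ atoms, is $\lambda=\max_{i\ge1}\min_{j\ge0}(w_{i+j}+kj)$.
\end{definition}

The load is monotone in $w$. The number $m$ is at most the number of occurrences of $\gtrdot$, so $2m<n$.

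\begin{lemma}[Triangle]\label{triangle}
Let $v_0,v_1,\dots$ be non-negative reals with finite sum $V$. If $v_j\ge S-kj$ for all $j\ge0$, then $S\le\sqrt{2kV}$. In particular, the shape of a formula has load $\lambda\le\sqrt{2km}<\sqrt{kn}$.
\end{lemma}
\begin{IEEEproof}
If $S>0$, then
\[
V\ge\sum_{j\ge0}\max(0,S-kj)\ge\int_0^{S/k}(S-kx)\,dx=\frac{S^2}{2k}.
\]
For the last statement take $v_j=w_{i+j}$, where $i$ attains the maximum that defines $\lambda$.
\end{IEEEproof}

\subsection{Case splitting}
A lower bound must say which simplifications are permitted between splits. If all of $\equiv$ were free, every valid formula could be replaced by $\top$ at once. We permit the following.

\begin{definition}[Local equivalence]
The relation $\approx$ is the least congruence on formulas that contains all substitution instances of classical equivalences, together with
\begin{gather*}
\neg s\approx s^c,\qquad F\gtrdot G\approx F\wedge\X G,\qquad \X\top\approx\top,\\
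\X\neg G\approx\neg\X G,\qquad \X(G\wedge H)\approx\X(G\wedge H)\wedge\X G.
\end{gather*}
\end{definition}

A \emph{restriction} $\rho$ assigns truth values to finitely many variables. For each $(a,i)$ that it assigns, replace the occurrences of $a$ and $a^c$ at level $i$ of $F$ by the corresponding constants. The result is $F|\rho$.

\begin{lemma}[Strength of local equivalence]\label{local}
\ \begin{enumerate}
\item $F\approx G$ implies $F\equiv G$ and $F|\rho\approx G|\rho$.
\item A formula without atoms is locally equivalent to its value.
\item $\approx$ contains $\neg$ reductions 1--4 and $\gtrdot$ reductions 1--3.
\item Adding either of the other two reductions to the generators turns $\approx$ into $\equiv$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) The generators are sound by Lemma \ref{levels}. In each of them, all occurrences of a schematic letter are at the same level, so restrictions take instances to instances.

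2) Use induction, noting that $\X\bot\approx\neg\X\top\approx\bot$.

3) Rewrite each $F\gtrdot G$ as $F\wedge\X G$. Then $\neg$ reduction 4 follows from the law for $\X\neg G$. The last generator supplies the absorption needed for $\gtrdot$ reduction 1. The rest are classical.

4) With either rule, $\X$ commutes with all Boolean connectives. Every formula is then congruent to a Boolean combination of wires, and distinct wires take independent values.
\end{IEEEproof}

\begin{definition}[Splitting cost]\label{splitting}
A \emph{splitting tree} for $F$ is a binary tree of restrictions with the following properties.
\begin{itemize}
\item The root is the empty restriction.
\item The children of an inner node extend it by the two values of some unassigned variable of $F$.
\item Each leaf $\rho$ has $F|\rho\approx\top$ or $F|\rho\approx\bot$.
\end{itemize}
The cost of the tree is the number of $\approx$-classes among the formulas $F|\rho$ at its nodes. The least cost of a splitting tree for $F$ is $\cost(F)$.
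\end{definition}

Suppose that a procedure establishes the validity of $F$ by three kinds of step. It may split on any variable. It may replace the current formula by any locally equivalent one. It may close a branch at $\top$, or at a formula established earlier. Unfold the uses of earlier results, and omit splits on variables that are absent from $F$ or already assigned. By Lemma \ref{local}(1), we get a splitting tree all of whose classes were met in the run. So the procedure handles at least $\cost(F)$ formulas.

\section{Decidability}
Our procedure performs no reductions, and it starts from the deepest level. Let $F$ have depth $d$. The values at level $i$ of the members of $A_i$ are determined by the values $\alpha\in\{0,1\}^k$ of the atoms at level $i$ and the values $u$ at level $i+1$ of the members of $A_{i+1}$. Denote the resulting vector by $f_i(\alpha,u)$. It is computable in polynomial time.

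\medskip
\noindent\texttt{ASCEND}$(F)$, \textbf{returning 0 or 1}\\
\textbf{L0:} Let $R_{d+1}$ contain just the empty vector.\\
\textbf{L1$_0$:} For $i=d,d-1,\dots,0$, do:\\
\textbf{L1$_1$:} $R_i:=\{f_i(\alpha,u)\mid\alpha\in\{0,1\}^k,\ u\in R_{i+1}\}$, with duplicates removed.\\
\textbf{L2:} Return 1 if $R_0=\{1\}$, and 0 otherwise.
\medskip

\begin{theorem}[Upper bound]\label{upper}
Let the shape of $F$ have depth $d$ and load $\lambda$. Then \texttt{ASCEND} decides the validity of $F$ in time
\[
2^{\lambda+k}n^{O(1)}\le2^{\sqrt{2km}+k}n^{O(1)}.
\]
Moreover, $\cost(F)\le(d+1)2^{\lambda+k+1}$.
\end{theorem}
\begin{IEEEproof}
The vector $u$ depends only on levels deeper than $i$, so it varies independently of $\alpha$. By downward induction, $R_i$ is the set of value vectors of $A_i$ realised by frames. This proves correctness.

For $i\ge1$ we have $|R_i|\le2^{w_i}$ and $|R_i|\le2^k|R_{i+1}|$, taking $|R_i|=1$ for $i>d$. Hence
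\begin{equation}\label{count}
\log|R_i|\le w_{i+j}+kj\qquad(j\ge0).
\end{equation}
So $|R_i|\le2^\lambda$, and each round evaluates and sorts at most $2^{\lambda+k}$ vectors. Lemma \ref{triangle} bounds $\lambda$.

For the cost, split on all variables of $F$ in a fixed order of decreasing level. Once the levels deeper than $i$ are assigned, the attributes at level $i+1$ are locally equivalent to constants, by Lemma \ref{local}(2). While level $i$ is being assigned, the class of $F|\rho$ is therefore determined by a member of $R_{i+1}$ and one of fewer than $2^{k+1}$ partial assignments.
\end{IEEEproof}

\section{Lower Bounds}
All restrictions of a valid formula are equivalent, so truth values cannot tell them apart. We proceed in three steps.
\begin{enumerate}
\item We define twisted values, which respect $\approx$ but not $\equiv$.
\item We take a Boolean function with very many distinct restrictions.
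\item We build, within the prescribed shape, a valid formula whose twisted value is that function, and remains so under restrictions.
\end{enumerate}

\subsection{Twisted values}
The \emph{density} of a formula is the fraction of assignments to its variables that make it true. A formula \emph{depends on} a variable if its truth function does.

\begin{definition}[Twist at level $i$]
Fix $i\ge1$ and a frame. Put $\theta(G)=1$ if $G$ has density above $1/2$, and $\theta(G)=0$ if it has density below $1/2$. At density $1/2$, put
\[
\theta(G)=\begin{cases}\val{G}{i}&\text{if $G$ depends on just one variable,}\\1-\val{G}{i}&\text{otherwise.}\end{cases}
\]
For $0\le l<i$, define $\tw{F}{l}$ by the clauses for $\val{F}{l}$, with one exception:
\[
\tw{F\gtrdot G}{i-1}=\tw{F}{i-1}\wedge\theta(G).
\]
The \emph{twisted function} of $F$ sends each frame to $\tw{F}{0}$.
\end{definition}

Observe that $\theta(G)=\val{G}{i}$ whenever $G$ depends on at most one variable. So the twist does not affect wires or their restrictions.

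\begin{lemma}[Invariance]\label{twist}
Locally equivalent formulas have the same twisted function.
\end{lemma}
\begin{IEEEproof}
The value $\theta(G)$ depends only on the $\equiv$-class of $G$. Also $\theta(\top)=1$ and $\theta(\neg G)=1-\theta(G)$.

We claim that $\theta(G\wedge H)\le\theta(G)$. This is clear if $G\wedge H\equiv G$. Otherwise $G$ has strictly greater density than $G\wedge H$. If $\theta(G\wedge H)=1$, the density of $G$ then exceeds $1/2$, which proves the claim.

Now relate $F$ and $F'$ if $F\equiv F'$ and $\tw{F}{l}=\tw{F'}{l}$ for all frames and all $l<i$. This relation is a congruence, because $\theta$ respects $\equiv$. It contains each generator of $\approx$: for $l<i-1$ by Boolean laws, and for $l=i-1$ by Boolean laws and the properties of $\theta$ just shown.
\end{IEEEproof}

\subsection{The load is the right exponent for every shape}
We regard a restricted Boolean function $g|\rho$ as a function of all the original variables.

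\begin{lemma}[Distinct restrictions]\label{mixed}
Let $t=\lceil\log(3N)\rceil<N$. There is a Boolean function $g$ of $N$ variables, with a classical formula of size $O(N^7)$, such that the functions $g|\rho$ are non-constant and pairwise distinct as $\rho$ ranges over the restrictions of fewer than $N-t$ of those variables.
\end{lemma}
\begin{IEEEproof}
By the small-bias method of \cite{Raz88,ABCR}. Appendix A gives a complete proof.
\end{IEEEproof}

\begin{theorem}[Lower bound for every shape]\label{main}
Let $k\ge1$, and let $w$ be a shape of depth $d$ and load $\lambda\ge1$. There is a valid formula $F$ over $k$ atoms, of size $O(d+\lambda^8)$, that fits $w$ and has
\[
\cost(F)\ge\frac{2^\lambda}{12\lambda^2}.
\]
\end{theorem}
\begin{IEEEproof}
If $2^\lambda\le12\lambda^2$, take $F=\top$. Otherwise put $c=\lceil\log\lambda\rceil\ge1$, $N=\lambda-c$ and $t=\lceil\log(3N)\rceil$. Since $2^c<2\lambda$ and $2^t<6\lambda$,
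\begin{equation}\label{loss}
2^{N-t}>2^\lambda/(12\lambda^2)>1.
\end{equation}
Take $g$ from Lemma \ref{mixed}. Let $i\le d$ attain the maximum that defines $\lambda$, so that $w_{i+j}\ge\lambda-kj$ for all $j\ge0$.

\emph{Construction.} Choose distinct variables $x_p=(b_p,\ell_p)$ for $1\le p\le N$, where $b_p$ is an atom and $\ell_p=i+\lfloor(p-1)/k\rfloor$. Define $P_{p,p}=b_p$. For $p<q$ and $h=\lfloor(p+q)/2\rfloor$, define
\[
P_{p,q}=P_{p,h}\oplus\X^{\ell_{h+1}-\ell_p}P_{h+1,q}.
\]
Read at level $\ell_p$, this formula gives the parity of $x_p,\dots,x_q$. Each step uses four copies of half-sized instances and linearly many further symbols. So $P_{1,N}$ has size $O(N^2)$.

Read at level $i-1$, the wire $y_p=\X^{\ell_p-i+1}b_p$ gives $x_p$. Substitute these wires into a classical parity formula of size $O(N^2)$ to get $Q$, and into the formula for $g$ to get $G$. Put
\[
T=\neg(\X P_{1,N}\oplus Q),\qquad F=\X^{i-1}(T\vee G).
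\]
The formula $T$ says that two computations of the same parity agree. So $F$ is valid. Each wire has size $O(N)$, so $F$ has size $O(d+\lambda^8)$.

\emph{The formula fits.} Each of the levels $1,\dots,i-1$ has one attribute. Levels beyond $\ell_N$ have none. At a level $i+j\le\ell_N$, with $j\ge0$, the wires $y_p$ contribute at most $N-kj$ distinct attributes.

At level $i$ the only other attribute is $P_{1,N}$. At a level $l>i$, the step defining $P_{p,q}$ contributes the one attribute $\X^{\ell_{h+1}-l}P_{h+1,q}$ if $\ell_p<l\le\ell_{h+1}$, and none otherwise. For steps at the same depth of the recursion, the intervals $(\ell_p,\ell_q]$ are disjoint. There are at most $\lceil\log N\rceil\le c$ such depths. Hence level $i+j$ has at most
\[
N-kj+c=\lambda-kj\le w_{i+j}
\]
attributes.

\emph{The cost.} Twist at level $i$. Let $\rho$ assign fewer than $N-t$ of the variables $x_p$, which are all the variables of $F$. At least two remain free. The restricted attribute $P_{1,N}$ is their parity or its complement, so $\theta$ reverses its value. The wires keep their values. Thus the restricted $T$ has twisted value $0$ in every frame, and the twisted function of $F|\rho$ is $g|\rho$.

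By Lemmas \ref{twist} and \ref{mixed}, these formulas $F|\rho$ lie in pairwise distinct $\approx$-classes, none of which contains a constant. In any splitting tree, therefore, no node of depth below $N-t$ is a leaf. Those nodes give $2^{N-t}-1$ classes, and a leaf gives one more. Now apply (\ref{loss}).
\end{IEEEproof}

For fixed $k$, Theorems \ref{upper} and \ref{main} determine the worst cost within any shape up to a factor $O(d\lambda^2)$.

\begin{corollary}[Square-root law]\label{law}
For $k,m\ge1$, the greatest cost of a valid formula over $k$ atoms with at most $m$ attributes lies between
\[
\frac{2^{\sqrt{2km}-3k/2}}{24km}\quad\text{and}\quad(m+1)\,2^{\sqrt{2km}+k+1}.
\]
\end{corollary}
\begin{IEEEproof}
The upper bound is Theorem \ref{upper}, as $d\le m$. For the lower bound, take the greatest $d$ with $kd(d+1)/2\le m$. Then $m<k(d+3/2)^2/2$, so $kd>\sqrt{2km}-3k/2$. If $d=0$, the bound is trivial. Otherwise the shape $(kd,k(d-1),\dots,k,0,\dots)$ has sum at most $m$ and load $kd\le\sqrt{2km}$. Apply Theorem \ref{main}.
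\end{IEEEproof}

\subsection{The law in terms of formula size}
The formulas of Theorem \ref{main} repeat their attributes many times. The order of the exponent does not depend on such repetition, nor on the expense of reducing the input.

\begin{theorem}[Lower bound for reduced formulas]\label{size}
There are constants $c,C>0$ such that, for all $k\ge1$ and $n\ge Ck$, some valid unit chain expansion over $k$ atoms has size at most $n$ and cost at least $2^{c\sqrt{kn}}$.
\end{theorem}
\begin{IEEEproof}
We combine the twist with a count of independent sets in an expander. See Appendix B.
\end{IEEEproof}

In the same range, Theorem \ref{upper} bounds the cost of every formula by $2^{O(\sqrt{kn})}$.

\subsection{Objects before attributes}
The procedure $\oint$ visits the levels in the order opposite to that of \texttt{ASCEND}. For that order we can count outcomes up to $\equiv$ itself.

\begin{definition}[Residuals]
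Let $\res_i(F)$ be the number of $\equiv$-classes among the $F|\rho$, where $\rho$ ranges over the assignments to the $k$ atoms at levels $0,\dots,i-1$. Put $\res(F)=\max_i\res_i(F)$.
\end{definition}

Any replacement for \texttt{REWRITE} that preserves the truth function of the remaining formula must be able to produce $\res(F)$ different results.

\begin{theorem}[Number of residuals]\label{forward}
Consider formulas over $k$ atoms.
\begin{enumerate}
\item Let $r\ge1$ and $\sigma=\sqrt{2kr}$. With at most $r$ \emph{occurrences} of $\gtrdot$, the greatest value of $\res(F)$ lies between $2^{\sigma-5k/2}/\sigma$ and $2^{\sigma+1}$.
\item Let $k$ be fixed and $m\to\infty$. With at most $m$ attributes, the greatest value is $2^{(1+o(1))km/\log m}$. This estimate is attained by formulas of size $m^{O(1)}$ and load $O(\log m)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

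So the original order also obeys a square-root law with constant $\sqrt2$, but only if each repetition of an attribute is counted. \texttt{ASCEND} decides the formulas in 2) in polynomial time.

\section{Unrestricted Algorithms}
The constant $\sqrt2$ keeps a precise meaning outside case splitting.

\begin{theorem}[Equivalence with classical logic]\label{equiv}
Fix $k\ge1$. The following are equivalent.
\begin{enumerate}
\item For some $\varepsilon>0$, validity of formulas over $k$ atoms is decidable in time $2^{(1-\varepsilon)\sqrt{2km}}n^{O(1)}$.
\item For some $\delta>0$, validity of classical formulas of size $n$ on $N$ variables is decidable in time $2^{(1-\delta)N}n^{O(1)}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Assume 1). Replace $N$ classical variables by distinct wires to the levels $1,\dots,d$, where $d=\lceil N/k\rceil$. This preserves validity and increases the size polynomially. We have $m\le kd(d+1)/2$, so $\sqrt{2km}\le N+3k/2$, and 2) follows.

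Conversely, a shape of nearly maximal load is nearly a triangle, which can be cut out and handed to the classical algorithm. Appendix D carries this out.
\end{IEEEproof}

The bound of Theorem \ref{size} behaves differently. Let (H) be the statement that, for all $q\ge3$ and $\delta>0$, satisfiability of $q$-CNF formulas on $N$ variables is decidable in time $2^{\delta N}$ times a polynomial. By \cite{IPZ}, (H) is the negation of the Exponential Time Hypothesis. A recent preprint announces a refutation of that hypothesis \cite{OAI}. We use (H) only here, as an explicit assumption.

\begin{theorem}[Beyond case splitting]\label{beyond}
Assume (H). For every $\varepsilon>0$, validity of unit chain expansions of size $n$ over $k$ atoms is decidable in time $2^{\varepsilon\sqrt{kn}}n^{O(1)}$. If (H) is assumed only for bounded-error randomised algorithms, the conclusion holds for such algorithms.
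\end{theorem}
\begin{IEEEproof}
See Appendix E.
\end{IEEEproof}

\section{Conclusion and Related Thoughts}
\subsection{Temporal Logic}
By Lemma \ref{levels}, $F\gtrdot G$ is $F\wedge\X G$, with $\X$ the next-time operator. Our bounds therefore also concern the next-time fragment of linear temporal logic. The closest earlier work is that of Demri and Schnoebelen \cite{DS} on temporal logics with few atoms. Encoding classical variables by wires is a known device from that setting. L\"uck and Meier \cite{LM} study parameterisations by depth, number of atoms and treewidth. We know of no earlier subexponential bound for this fragment with a fixed number of atoms.

Computing vectors of truth values from the far end is an old idea: it is the backward determinisation of alternating automata \cite{CKS}. What we add is its analysis by the load, and the proof that case splitting cannot do essentially better on any shape. Cutting at narrow levels, as in Appendix D, recalls the planar separator theorem \cite{LT}.

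\subsection{Caching/Branching Programs}
Proof systems for splitting with a cache were studied for CNF formulas in \cite{BIPS}. Our model grants all classical equivalences, so purely classical formulas are trivial to validate in it. The cost that remains comes from combining the levels. The twist that exposes this cost is a valuation for a monotonic, non-normal modal operator in the sense of \cite{Chellas}.

The counting tools are borrowed. Functions with distinct restrictions are the mixed functions used against read-once branching programs \cite{Jukna}. Lemma \ref{mixed} follows ideas of \cite{Raz88,ABCR}. The count of independent sets in Appendix B adapts arguments of Razgon \cite{Razgon} and of Bova, Capelli, Mengel and Slivovsky \cite{BCMS}. The upper bound in Theorem \ref{forward}(1) counts subfunctions in the manner of Ne\v{c}iporuk \cite{Nec}.

\subsection{Satisfiability Algorithms}
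The negation of Theorem \ref{equiv}(2) is a hypothesis about general formulas, of the kind considered in \cite{AHVW}. We do not assume it. The width reduction in Appendix E is Schuler's \cite{Schuler}, in the form analysed in \cite{CIP}.

\subsection{Conclusion}
For a fixed vocabulary, the exponential bound for gradual classical logic improves to $2^{\sqrt{2km}}$ times a polynomial, and case splitting allows at most a polynomial further gain. Three points remain open. Our bounds for a given shape differ by a factor of about $2^k$, which matters for large vocabularies. The best constant in Theorem \ref{size} is undetermined. Finally, we do not know whether Theorem \ref{beyond} extends to unreduced formulas.

\begin{thebibliography}{99}
\bibitem{AHVW} A. Abboud, T. D. Hansen, V. Vassilevska Williams and R. Williams. Simulating branching programs with edit distance and friends. In {\em STOC}, 2016. arXiv:1511.06022.
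\bibitem{ABCR} A. Andreev, J. Baskakov, A. Clementi and J. Rolim. Small pseudo-random sets yield hard functions: new tight explicit lower bounds for branching programs. In {\em ICALP}, 1999.
\bibitem{Ari14} R. Arisaka. Gradual classical logic for attributed objects. arXiv:1404.6036, 2014.
\bibitem{Ari15} R. Arisaka. Gradual classical logic for attributed objects -- extended in re-presentation. arXiv:1504.04802, 2015.
\bibitem{BIPS} P. Beame, R. Impagliazzo, T. Pitassi and N. Segerlind. Formula caching in DPLL. {\em ACM Trans. Comput. Theory}, 1(3), 2010.
\bibitem{Bol} B. Bollob\'as. The isoperimetric number of random regular graphs. {\em European J. Combin.}, 9:241--244, 1988.
\bibitem{BCMS} S. Bova, F. Capelli, S. Mengel and F. Slivovsky. A strongly exponential separation of DNNFs from CNF formulas. arXiv:1411.1995, 2014.
\bibitem{CIP} C. Calabro, R. Impagliazzo and R. Paturi. A duality between clause width and clause density for SAT. In {\em CCC}, 2006.
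\bibitem{CKS} A. Chandra, D. Kozen and L. Stockmeyer. Alternation. {\em J. ACM}, 28:114--133, 1981.
\bibitem{Chellas} B. F. Chellas. {\em Modal Logic: An Introduction}. Cambridge University Press, 1980.
\bibitem{DS} S. Demri and Ph. Schnoebelen. The complexity of propositional linear temporal logics in simple cases. {\em Inform. and Comput.}, 174:84--103, 2002.
\bibitem{IPZ} R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? {\em J. Comput. System Sci.}, 63:512--530, 2001.
\bibitem{Jukna} S. Jukna. {\em Boolean Function Complexity}. Springer, 2012.
\bibitem{LT} R. Lipton and R. Tarjan. A separator theorem for planar graphs. {\em SIAM J. Appl. Math.}, 36:177--189, 1979.
\bibitem{LM} M. L\"uck and A. Meier. LTL fragments are hard for standard parameterisations. arXiv:1504.06187, 2015.
\bibitem{Nec} E. I. Ne\v{c}iporuk. A Boolean function. {\em Soviet Math. Dokl.}, 7:999--1000, 1966.
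\bibitem{OAI} OpenAI. The Exponential Time Hypothesis is false. Preprint, October 2026. github.com/openai/math.
\bibitem{Raz88} A. Razborov. Bounded-depth formulae over $\{\wedge,\oplus\}$ and some combinatorial problems (in Russian). {\em Problems of Cybernetics}, 1988.
\bibitem{Razgon} I. Razgon. No small nondeterministic read-once branching programs for CNFs of bounded treewidth. In {\em IPEC}, 2014.
\bibitem{Schuler} R. Schuler. An algorithm for the satisfiability problem of formulas in conjunctive normal form. {\em J. Algorithms}, 54:40--44, 2005.
\end{thebibliography}

\section*{Appendix A: Proof of Lemma \ref{mixed}}
Put $p=2^{-t-2}$ and $M=6N/p=O(N^2)$. Choose bits $e_1,\dots,e_M$ and affine maps $h_1,\dots,h_M:\mathbb F_2^N\to\mathbb F_2^{t+2}$, all uniformly and independently. Let
\[
g(x)=\bigoplus_{j=1}^Me_j\cdot[h_j(x)=0].
\]
Parity has formulas of quadratic size. So $g$ has a formula of size $O(M^2tN^2)=O(N^7)$.

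Let $Z\subseteq\mathbb F_2^N$ be non-empty, with $|Z|\le2^{t+1}$. The events $h_j(x)=0$, for $x\in Z$, have probability $p$ and are pairwise independent. So exactly one of them occurs with probability at least $p(1-|Z|p)\ge p/2$. Averaging first over the $e_j$ gives
\[
0\le\mathbb E\,(-1)^{\sum_{x\in Z}g(x)}\le(1-p/2)^M\le2^{-3N}.
\]

Fix a set of $N-t$ variables and two distinct assignments $\alpha,\beta$ to it. The indicator of $g|\alpha=g|\beta$ is
\[
\prod_{y\in\mathbb F_2^t}\frac{1+(-1)^{g(\alpha,y)+g(\beta,y)}}2.
\]
Expand the product, and apply the preceding estimate to $Z=\{\alpha,\beta\}\times Y$ for each non-empty $Y\subseteq\mathbb F_2^t$. The expectation is at most $2^{-2^t}+2^{-3N}\le2^{1-3N}$. There are fewer than $2^{3N-1}$ choices of the set and the unordered pair. Hence some $g$ has $g|\alpha\ne g|\beta$ for all of them. The same then holds for smaller sets of variables, since $\alpha$ and $\beta$ can both be extended by zeros.

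Now let $\rho$ assign fewer than $N-t$ variables. Its two extensions by any free variable give different functions. So $g|\rho$ depends on exactly the free variables. It is therefore non-constant and determines the domain of $\rho$. By the choice of $g$, it then determines $\rho$.

\section*{Appendix B: Proof of Theorem \ref{size}}
We use the following fact \cite{Bol}. There is $h>0$ such that, for each sufficiently large even $N$, some 3-regular graph on $\{1,\dots,N\}$ has at least $h|S|$ edges leaving every vertex set $S$ with $|S|\le N/2$. Take such a graph, with edge set $E$ and $N\ge\max(2k,20)$.

\emph{Construction.} For $1\le p\le N/2$, put $l_p=2\lceil p/k\rceil-1$ and $b_p=a_{1+((p-1)\bmod k)}$. Identify the vertices $2p-1$ and $2p$ with the variables $(b_p,l_p)$ and $(b_p,l_p+1)$. Let $y_u$ be the wire from level $0$ to the variable $u$. Put
\begin{align*}
T_p&=\bigvee_{s,s'\in\{b_p,b_p^c\}}\X^{l_p}(s\gtrdot s'),\\
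F&=\Big(\bigwedge_pT_p\Big)\vee\bigvee_{uv\in E}(y_u\wedge y_v).
\end{align*}
Each $T_p$ is valid, so $F$ is a valid unit chain expansion. It has $O(N)$ chains, each of size $O(N/k)$. Its size is thus at most $C_1N^2/k$, for an absolute constant $C_1$.

\emph{Twisted functions.} Identify assignments with vertex sets, and let $g(I)=1$ when $I$ contains an edge. Put $D=\lfloor N/20\rfloor$ and twist at level $1$. A restriction $\rho$ of at most $D$ variables leaves some $T_p$ untouched. The four attributes of that $T_p$ at level $1$ have density $1/4$, so $T_p$ has twisted value $0$. Hence the twisted function of $F|\rho$ is $g|\rho$.

Fix a splitting tree, and follow the path of an independent set $I$. At depths up to $D$ we have $(g|\rho)(I)=0$, so $F|\rho\not\approx\top$. Also $F|\rho\not\approx\bot$, by validity. So the path reaches a node $\rho_I$ of depth $D$. Group the independent sets according to the function $g|\rho_I$. By Lemma \ref{twist}, the cost of the tree is at least the number of groups.

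\emph{Each group avoids many vertices.} Fix a group, with function $\varphi$. Let $S$ be the set of vertices on which $\varphi$ does not depend. Let $W$ be the set of vertices that lie in no member of the group.

Take a member $I$. The set $S$ contains the domain of $\rho_I$. If $u$ has distance at least $3$ from that domain and $v$ is a neighbour of $u$, then $\varphi(\{v\})=0$ and $\varphi(\{u,v\})=1$. So $u\notin S$. A ball of radius $2$ has at most $10$ vertices, whence $D\le|S|\le10D\le N/2$.

Let $uv$ be an edge with $u\in S$ and $v\notin S$. We claim that it meets $W$. Note that $v$ is free under $\rho_I$ for every member $I$.
\begin{itemize}
\item Suppose $\varphi(\{v\})=1$. Then $v\in W$, since $\varphi$ is monotone and vanishes on all members.
\item Suppose $\varphi(\{v\})=0$, and let $I$ be any member. If $u$ were free under $\rho_I$, then $\varphi(\{u,v\})=1$, contrary to $u\in S$. If $\rho_I$ gave $u$ the value $1$, then $\varphi(\{v\})=1$. So it gives $u$ the value $0$, and $u\notin I$. Hence $u\in W$.
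\end{itemize}
At least $hD$ edges leave $S$, so $|W|\ge hD/3$.

\emph{Counting.} Consider a graph of maximum degree at most $3$ and a vertex $u$. Deleting the neighbours of $u$ and adding $u$ maps the independent sets without $u$ to those with $u$, at most $8$ to $1$. So at most $8/9$ of the independent sets avoid $u$. Delete the vertices of $W$ one at a time. It follows that a group holds at most a fraction $(8/9)^{|W|}$ of the independent sets. Therefore
\[
\cost(F)\ge(9/8)^{hD/3}=2^{\Omega(N)}.
\]
Finally, take the greatest even $N$ with $C_1N^2/k\le n$. If $C$ is large and $n\ge Ck$, this $N$ meets the requirements above, and $N=\Omega(\sqrt{kn})$.

\section*{Appendix C: Proof of Theorem \ref{forward}}
Equivalent formulas have equivalent restrictions. So $\res_0(F)=1$ and
\begin{equation}\label{growth}
\res_i(F)\le2^{kj}\res_{i-j}(F)\qquad(0\le j\le i).
\end{equation}

\emph{Upper bound in 1).} Let $r_l$ count the occurrences of attributes at level $l\ge1$, so that $\sum_lr_l\le r$. Treat the occurrences at level $l$ as leaves, read each remaining $\gtrdot$ as $\wedge$, and push the negations to the leaves. The value of $F$ is then given by a fixed $\wedge,\vee$-tree. Its leaves are $r_l$ possibly negated attributes, together with constants and literals of levels $0,\dots,l-1$.

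Assign those levels and eliminate the constants. The result is a constant, or is obtained from the fixed tree by keeping a non-empty set of attribute leaves, deleting the other branches, and suppressing nodes with one child. Hence $\res_l(F)\le2^{r_l}+1\le2^{r_l+1}$.

Put $S=\log\res_i(F)-1$. By (\ref{growth}), $r_{i-j}\ge S-kj$ for $j<i$, and $0\ge S-kj$ for $j\ge i$. Lemma \ref{triangle} gives $S\le\sigma$.

\emph{Lower bound in 1).} Put $e=\lceil(\log\sigma)/k\rceil$ and $d=\lfloor\sigma/k-e-1/2\rfloor$. Then
\[
\sigma-\log\sigma-5k/2<kd\le\sigma\le2^{ke}.
\]
If $d\le0$, there is nothing to prove. Otherwise give each variable $(a,j)$ with $j<d$ its own \emph{address}, which is an assignment to the atoms at levels $d,\dots,d+e-1$. Read at level $d$, a chain $M_{a,j}$ of $e$ conjunctions of literals describes that address. Put
\begin{gather*}
D_{a,j}=\X^{d-j}\neg M_{a,j},\qquad E_j=\bigwedge_a(a\vee D_{a,j}),\\
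F=E_0\gtrdot E_1\gtrdot\dots\gtrdot E_{d-1}.
\end{gather*}
Once the levels $0,\dots,d-1$ are assigned, $F$ forbids exactly the addresses of the false variables. So $\res_d(F)=2^{kd}$. The number of occurrences of $\gtrdot$ is
\[
d-1+\frac{kd(d+1)}2+kd(e-1)\le\frac k2\Big(d+e+\frac12\Big)^2\le r.
\]

\emph{Upper bound in 2).} For $l\ge1$, a residual at level $l$ is a Boolean function of the $w_l$ attributes there. So $\log\res_l(F)\le2^{w_l}$. Put $S=\log\res_i(F)\le ki$. We may assume $S\ge m/\log m$.

Fix $0<\eta<1$. For each integer $j$ with $0\le j\le(1-\eta)S/k$, we have $i-j\ge1$, and (\ref{growth}) gives $2^{w_{i-j}}\ge\eta S$. Hence
\[
m\ge(1-\eta)\frac Sk\log(\eta S)\ge(1-\eta-o(1))\frac Sk\log m.
\]
As $\eta$ is arbitrary, $S\le(1+o(1))km/\log m$.

\emph{Lower bound in 2).} Put $q=\lceil\log(kd)\rceil$. Use the same $E_j$ and $F$, with addresses that are assignments to the variables $(a_1,d+b)$ for $0\le b<q$. Let $D_{a,j}$ be the disjunction of the wires $\X^{d-j+b}a_1$, each negated or not, that is false exactly at the address of $(a,j)$. Again $\res_d(F)=2^{kd}$.

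The attributes at level $l$ are among $E_l\gtrdot\dots\gtrdot E_{d-1}$ and the $q$ wires $\X^{d+b-l}a_1$. So the load is at most $q+1$, and there are at most $(d+q)(q+1)$ attributes. The greatest $d$ for which this product is at most $m$ is $(1+o(1))m/\log m$. The size of $F$ is polynomial in $d$.

\section*{Appendix D: Proof of Theorem \ref{equiv}}
Assume 2), with $\delta\le1/2$. Put $\eta=\delta/8$ and $\sigma=\sqrt{2km}$. If $\lambda\le(1-\eta^2)\sigma$, run \texttt{ASCEND}. Suppose instead that $\lambda>(1-\eta^2)\sigma$.

\emph{Two narrow levels.} Let $i$ attain the maximum that defines $\lambda$, and put $L=\lceil\lambda/k\rceil$. Since $\lambda\le k(d+1-i)$, we have $i+L\le d+1$. By the proof of Lemma \ref{triangle}, the levels $i,\dots,i+L-1$ hold at least $\lambda^2/(2k)\ge(1-2\eta^2)m$ attributes. All other positive levels together hold at most
\[
V=2\eta^2m=\eta^2\sigma^2/k.
\]
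Put $q=\lceil\eta\sigma/k\rceil$. Among any $q$ of those other levels, one has at most $\eta\sigma$ attributes.

Let $i_1$ be the least level from $i+L$ onwards with $w_{i_1}\le\eta\sigma$. Then $i_1\le d+1$ and $i_1<i+L+q$. If $i>q$, choose $i_0$ with $i-q\le i_0<i$ and $w_{i_0}\le\eta\sigma$. Otherwise put $i_0=0$. In both cases $|A_{i_0}|\le\eta\sigma+1$, and
\[
k(i_1-i_0)\le k(L+2q)\le(1+2\eta)\sigma+3k.
\]

\emph{The deep part.} Compute $R_d,\dots,R_{i_1}$ as \texttt{ASCEND} does. By (\ref{count}) and Lemma \ref{triangle}, each of these sets has at most $2^{\sqrt{2kV}}=2^{\sqrt2\eta\sigma}$ members.

\emph{The middle part.} For each $u\in R_{i_1}$ and $v\in\{0,1\}^{A_{i_0}}$, form a classical formula as follows. In the members of $A_{i_0}$, replace the attributes at level $i_1$ by their values in $u$, index the other literals by their levels, and read $\gtrdot$ as $\wedge$. Assert that the resulting formulas have the values $v$.

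This formula has polynomial size and at most $k(i_1-i_0)$ variables. It is satisfiable for some $u$ exactly when $v\in R_{i_0}$. There are at most $2^{2\eta\sigma+1}$ pairs $(u,v)$. Since $k$ is fixed, 2) yields $R_{i_0}$ in time
\[
2^{2\eta\sigma+(1-\delta)(1+2\eta)\sigma}n^{O(1)}\le2^{(1-\delta/2)\sigma}n^{O(1)}.
\]

\emph{The shallow part.} Resume \texttt{ASCEND} from $R_{i_0}$. For $1\le l<i_0$, put $S=\log|R_l|-\eta\sigma$. By (\ref{count}), $w_{l+j}\ge S-kj$ for all $j$. Also $S-k(i_0-l)\le0$, because $w_{i_0}\le\eta\sigma$. Lemma \ref{triangle} therefore applies to the sequence $w_l,\dots,w_{i_0-1},0,\dots$ and gives $S\le\sqrt2\eta\sigma$. Hence $|R_l|\le2^{3\eta\sigma}$.

Every case takes time at most $2^{(1-\eta^2)\sigma}n^{O(1)}$. So 1) holds with $\varepsilon=\delta^2/64$.

\section*{Appendix E: Proof of Theorem \ref{beyond}}
\emph{Clauses of any width.} We first derive a known consequence of (H). For every $\gamma>0$, satisfiability of a CNF formula with $M$ clauses is decidable in time $2^{\gamma M}$ times a polynomial. We may assume that no clause repeats a variable.

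Suppose that more variables occur than there are clauses. Take a maximum matching of variables to clauses containing them. Let $Y$ be the set of variables reachable by alternating paths from some unmatched variable. Every clause that meets $Y$ is matched into $Y$, since otherwise the matching could be enlarged. These clauses can be satisfied by their matched variables without affecting the other clauses, so we delete them. After repeating this, at most $M$ variables remain.

While some clause has more than $q$ literals, branch. Either shorten it to its first $q$ literals, or make those literals false. A branch has at most $M$ steps of the first kind and at most $M/q$ of the second. So there are at most $\sum_{j\le M/q}\binom{2M}j$ leaves, which is at most $2^{\gamma M/2}$ for a large constant $q$. Apply (H) at each leaf with $\delta=\gamma/2$.

\emph{Unit chain expansions.} Put $\eta=\varepsilon/2$ and $t=\lfloor\eta\sqrt{n/k}\rfloor$. Try all assignments to the levels $0,\dots,t-1$. There are at most $2^{\eta\sqrt{kn}}$ of them. Count a single symbol $s$ as a chain with one entry. Chains with at most $t$ entries become constants. The others number at most $n/(t+1)\le\sqrt{kn}/\eta$.

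After constants are eliminated, the formula is a constant or an $\wedge,\vee$-tree with $K\le\sqrt{kn}/\eta$ leaves. Each leaf is a conjunction of literals over variables $(a,i)$. Introduce a variable $z_v$ for each node $v$, meant to imply that $v$ is false. Use these clauses:
\begin{itemize}
\item $z_v$, for the root $v$;
\item $z_v\to z_{v'}$, for each child $v'$ of a disjunction $v$;
\item $z_v\to z_{v'}\vee z_{v''}$, for a conjunction $v$ with children $v',v''$;
\item for a leaf $v$, the clause saying that $z_v$ implies the failure of one of its literals.
\end{itemize}
There are at most $3K$ clauses, and they are satisfiable exactly when the tree can be falsified. With $\gamma=\varepsilon^2/12$, the total time is
\[
2^{(\eta+3\gamma/\eta)\sqrt{kn}}n^{O(1)}=2^{\varepsilon\sqrt{kn}}n^{O(1)}.
\]
In the randomised case, repeat each call polynomially often and take the majority.

\end{document}
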